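# A short proof of the learning dynamics of a solvable diffusion model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Pehlevan and Lu characterized the samples of a diffusion model whose denoiser is a two-layer auto-encoder, trained by online stochastic gradient descent on a high-dimensional, possibly infinite, Gaussian mixture. Their main result states that the summary statistics of the weights follow deterministic differential equations. It was obtained by a long computation that takes self-averaging for granted. We give a short rigorous proof. We index the statistics by one random word of geometric length in the cluster covariances, after which Stein's identity, Doob's inequality and Grönwall's lemma suffice. The proof covers ReLU activations, gives the rate $d^{-1/2}$, and does not require the covariances to commute.

## Introduction

Few generative models can be followed exactly from the first training step to the law of their samples. The model of Cui, Pehlevan and Lu [1] is one of them. Its analysis rests on Result 2.1 of that paper, which reduces stochastic gradient descent (SGD) to ordinary differential equations (ODEs).

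The difficulty is that the natural statistics do not close. The drift of $w^\top\Sigma(c)w$ involves $w^\top\Sigma(c)\Sigma(c')w$, whose drift involves three covariances, and so on. Earlier treatments resolve this hierarchy through the spectrum of the covariances. We leave it unresolved and choose a norm adapted to it. Adding one letter to a random word of geometric length increases its law by at most a constant factor. In the associated $L^2$ space the whole hierarchy is therefore a single Lipschitz ODE, and the textbook fluid-limit argument applies.

### Main contributions

- We prove the training result of [1], with an error bound. One matrix identity replaces the coordinate-wise expansion of [1] and its roughly twenty families of Gaussian integrals. No spectral densities, resolvents or union bounds enter the proof.
- The same proof handles covariances that are not jointly diagonalizable, a case left open in [1].
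- We deduce the description of the generated density, and justify evaluating it at the limiting statistics.

### Related works

**Isotropic data–** The ODE description of online learning goes back to Saad and Solla [2], among others. Rigorous versions with finitely many statistics appear in [3, 4, 5].

**Structured data–** Yoshida and Okada [6] introduced the hierarchy $w^\top\Sigma^jw$ for one covariance and closed it using the minimal polynomial of $\Sigma$. The derivations of [1, 7, 8] use spectral densities. The closest rigorous works are those of Collins-Woodfin, Paquette, Paquette and Seroussi [9] and of Collins-Woodfin and Seroussi [10]. The latter treats $O(\log d)$ classes with commuting covariances, and assumes that the relevant Gaussian averages are Lipschitz. It uses a product of resolvents, one per class, and a stability theory for an integro-differential equation. It obtains stronger tail bounds than ours, but does not cover a continuum of clusters. From [9, 10] we borrow the device of appending fixed directions to the weights, and the expression of the drift through averaged Hessians.

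**Fluid limits–** The martingale and Grönwall argument is classical [11, 12], and weighted norms have been used for systems with infinitely many coordinates [13]. Our contribution is the choice of space that lets this argument apply directly.

## 1 Problem formulation

We recall the model of [1]. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm.

**Target density–** The target is $\rho=\int\mathcal N(\mu(c),\Sigma(c))\,d\pi(c)$ on $\mathbb R^d$, with $\pi$ a probability measure on $\mathbb R^\kappa$. For independent $x_0\sim\mathcal N(0,I_d)$ and $x_1\sim\rho$, set $x_t=\alpha_tx_0+\beta_tx_1$. The schedules are $C^2$, with $\alpha_0=\beta_1=1$, $\alpha_1=\beta_0=0$ and $\alpha_t^2+\beta_t^2>0$.

**Architecture–** For $w\in\mathbb R^{d\times r}$, $v\in\mathbb R^r$, $b\in\mathbb R$ and a bounded time encoding $p$, the denoiser is
$$f(t,x)=bx+u\,\sigma(u^\top x+p_tv),\qquad u=w/\sqrt d .$$

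**Training–** Let $\mathbb E_t$ be the average for a fixed probability measure on $[0,1]$, with support $\mathcal G$. Each step draws a fresh pair $(x_0,x_1)$, forms $\mathcal L=\mathbb E_t|x_1-f(t,x_t)|^2$, and updates
$$b\leftarrow b-\frac{\eta}{d^2}\partial_b\mathcal L,\qquad w\leftarrow w-\eta\nabla_w\mathcal L-\frac{\eta\lambda}{d}w,\qquad v\leftarrow v-\frac\eta d\nabla_v\mathcal L-\frac{\eta\lambda}{d}v. \tag{1}$$
Step $k$ corresponds to the training time $k\delta$, where $\delta=2\eta/d$.

**Sampling–** For a continuous $\epsilon_t\ge0$, put
$$\Gamma_t=\dot\beta_t-\frac{\dot\alpha_t}{\alpha_t}\beta_t+\epsilon_t\frac{\beta_t}{\alpha_t^2},\qquad \Delta_t=b\,\Gamma_t+\frac{\dot\alpha_t}{\alpha_t}-\frac{\epsilon_t}{\alpha_t^2}.$$
With the trained parameters, samples are produced from $X_0\sim\mathcal N(0,I_d)$ by
$$dX_t=\big[\Delta_tX_t+\Gamma_t\,u\,\sigma(u^\top X_t+p_tv)\big]dt+\sqrt{2\epsilon_t}\,dW_t. \tag{2}$$
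They are observed through $E^\top X_t$, where $E\in\mathbb R^{d\times R}$ has orthonormal columns.

**High-dimensional limit–** We let $d\to\infty$ with $r,R,\eta,\lambda,\pi,\sigma$ and the schedules fixed. As in [1], the centroids are uniformly bounded and span a space of bounded dimension. After adding columns to $E$, we may assume that its range contains them.

The paper [1] leaves its regularity assumptions implicit. We use the following two.

- **(H1)** $\sigma''$ is a measure with $\int(1+|z|)^{-q}|\sigma''|(dz)<\infty$ for some $q\ge 0$. At a kink, $\sigma'$ takes any value between its one-sided limits.
- **(H2)** $\|\Sigma(c)\|_{\rm op}\le K(c)$, where $K\ge1$ does not depend on $d$ and $\int K^{m_\sigma}d\pi<\infty$. The exponent $m_\sigma$, fixed in Appendix A, depends only on $\sigma$.

Assumption (H1) includes ReLU and its variants. We call $\sigma$ *smooth* if it is $C^4$ with polynomially bounded derivatives, as are $\tanh$ and the identity. Assumption (H2) holds for all uniformly bounded covariances, singular or not, and for heavy-tailed mixtures with enough moments. Some moment condition is needed for the limiting equations to be finite; we have not optimized $m_\sigma$.

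## 2 Characterization of the generated density

### 2.1 Analysis of the learning

The statistics of [1] are
$$\mathcal Q=u^\top u,\qquad Q(c)=u^\top\Sigma(c)u,\qquad G=u^\top E,\qquad M(c)=u^\top\mu(c).$$
Set $U=[u,E]$ and $P(c)=(0_r,E^\top\mu(c))$, so that $\mu(c)=UP(c)$. Vectors and matrices of size $r$ are padded with zeros to size $r+R$ when needed.

**The state–** For a word $\mathbf a=(c_1,\dots,c_j)$ with $j\ge0$, define
$$T_{\mathbf a}=\frac{\Sigma(c_1)}{K(c_1)}\cdots\frac{\Sigma(c_j)}{K(c_j)},\qquad S(\mathbf a)=U^\top T_{\mathbf a}U,\qquad \nu(\mathbf a)=\frac1d\operatorname{tr}T_{\mathbf a}.$$
Since $\|T_{\mathbf a}\|_{\rm op}\le1$, we have $|S(\mathbf a)|\le|U|^2=\operatorname{tr}S(\emptyset)$ and $|\nu(\mathbf a)|\le1$.

The *state* is $O=(S,b,v,\nu,P)$. Its last two components are constant during training. It contains all the statistics: $\mathcal Q$ and $G$ are blocks of $S(\emptyset)$, $Q(c)$ is a block of $K(c)S(c)$, and $M(c)$ consists of the first $r$ entries of $S(\emptyset)P(c)$.

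Fix any point $c_*$ at which $Q$ and $M$ are to be read, and let $\pi_*$ be the average of $\pi$ and the point mass at $c_*$. Let the random word $\mathbf a$ have length $j$ with probability $2^{-j-1}$, and independent letters of law $\pi_*$. We use the Hilbert norm
$$\|O\|^2=\mathbb E_{\mathbf a}\big[|S(\mathbf a)|^2+\nu(\mathbf a)^2\big]+b^2+|v|^2+\int|P|^2d\pi_* .$$

**The equations–** Given the cluster $c$, the fields $h_l=u^\top x_l$, $l\in\{0,1\}$, are independent, with
$$h_0\sim\mathcal N(0,\mathcal Q),\qquad h_1\sim\mathcal N(M(c),Q(c)).$$
Write $\mathbb E^c$ for the average given $c$, and $\mathbb E_c$ for the average over $c\sim\pi$. With $h_t=\alpha_th_0+\beta_th_1$ and $\omega_t=h_t+p_tv$, define
$$\begin{aligned}
s_t&=\sigma(\omega_t), & e_t&=\sigma'(\omega_t)\odot(\mathcal Qs_t+bh_t-h_1), & J&=\mathbb E_t[s_ts_t^\top]+\tfrac\lambda2I_r,\\
g_0&=\mathbb E_t[\alpha_t(e_t+bs_t)], & g_1&=\mathbb E_t[\beta_t(e_t+bs_t)-s_t].
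\end{aligned}$$
The coefficients of the ODE are the following functions of $c$ and of the state:
$$A=\mathbb E^c[\nabla_{h_1}g_1^\top],\quad B=\mathbb E^c[\nabla_{h_0}g_0^\top+P(c)g_1^\top+J],\quad N_l=\mathbb E^c[g_lg_l^\top],\quad V=\mathbb E^c\mathbb E_t[p_te_t]. \tag{3}$$
Here $(\nabla_hg^\top)_{ij}=\partial g_j/\partial h_i$. With $K=K(c)$, and a dot for the derivative in the training time $\vartheta$, the equations are $\dot\nu=0$, $\dot P=0$ and
$$\begin{aligned}
\dot S(\mathbf a)&=\mathbb E_c\Big[-KS(\mathbf ac)A-KA^\top S(c\mathbf a)-S(\mathbf a)B-B^\top S(\mathbf a)+2\eta\big(\nu(\mathbf a)N_0+K\nu(\mathbf ac)N_1\big)\Big],\\
\dot b&=\mathbb E_c\mathbb E_t\big[K\nu(c)(\beta_t-b\beta_t^2)-b\alpha_t^2\big],\\
\dot v&=\mathbb E_c\big[-V-\tfrac\lambda2v\big].
\end{aligned}\tag{4}$$
We abbreviate them as $\dot O=F(O)=\mathbb E_cF_c(O)$.

A *solution on $[0,\tau]$* has uniformly bounded coordinates and positive semidefinite $\mathcal Q,Q(c)$. If $\sigma$ is not smooth, we also require, for some $\varepsilon>0$ and all $\vartheta,c$, that the pairs
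$$(h_{0,i},h_{1,i})\quad\text{and}\quad(h_{t,i},h_{t',j}),\ \ i\ne j,\ t,t'\in\mathcal G,\quad\text{have covariance}\ \succeq\frac{\varepsilon}{K(c)}I_2. \tag{5}$$
The averaged derivatives in (3) are then defined by mollifying $\sigma$ (Lemma A.1). Condition (5) holds whenever the denominators in the update functions of [1] stay away from zero (Appendix A.5).

**Result 2.1 (SGD dynamics).** *Assume (H1) and (H2). Let $\bar O$ be a solution of (4) on $[0,\tau]$, and let $O_k$ be the state after $k$ steps of (1) from a given initialization. Then*
$$\mathbb E\Big[1\wedge\max_{k\le\tau/\delta}\|O_k-\bar O_{k\delta}\|\Big]\le C\big(\|O_0-\bar O_0\|+d^{-1/2}\big), \tag{6}$$
*with $C$ independent of $d$. In particular, suppose that each coordinate of $O_0$ converges in probability to that of $\bar O_0$. Then $\mathcal Q,G,b,v$, and $Q(c),M(c)$ for every $c$, converge in probability to their values along $\bar O$, uniformly on $[0,\tau]$. The limiting skip connection is*
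$$\bar b_\tau=\frac{\Lambda\,\mathbb E_t\beta_t}{\gamma}\big(1-e^{-\gamma\tau}\big)+\bar b_0e^{-\gamma\tau},\qquad \gamma=\Lambda\,\mathbb E_t\beta_t^2+\mathbb E_t\alpha_t^2, \tag{7}$$
*where $\Lambda=\lim_d\mathbb E_c\operatorname{tr}\Sigma(c)/d$.*

The proof is in Appendix A.

**The commuting case–** In the setting of [1], each common eigenvector of the covariances has an eigenvalue profile $\varrho=(\varrho(c))_c$. Let $\mathsf n(\varrho)$ be the density of profiles, and $\mathsf S(\varrho)$ the density of their contributions to $U^\top U$. The density equations of [1] are the blocks of
$$\dot{\mathsf S}(\varrho)=-\mathsf S(\varrho)H-H^\top\mathsf S(\varrho)+2\eta\,\mathsf n(\varrho)\,\mathbb E_c[N_0+\varrho(c)N_1],\qquad H=\mathbb E_c[\varrho(c)A+B]; \tag{8}$$
see Appendix A.5. Multiplying (8) by $\prod_i\varrho(c_i)/K(c_i)$ and integrating over $\varrho$ gives (4). Equation (8) preserves $\mathsf S(\varrho)\succeq0$, so these integrals are bounded as long as $\mathcal Q$ is. Result 2.1 therefore gives convergence to the solution of the equations of [1].

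As in [1], there is one finite-dimensional equation per profile. With finitely many profiles the whole system is finite. Isotropic clusters, for example, have a single profile.

### 2.2 Analysis of the transport

The next statement is exact in every dimension, conditionally on the trained parameters. We take $t$ such that $\alpha$ does not vanish on $[0,t]$. If $\sigma$ grows faster than linearly, we also assume that (9) does not explode by time $t$ at the parameters considered.

**Result 2.2 (Generative dynamics).** *Let $\Pi^\perp=I_d-u\mathcal Q^+u^\top$, with $\mathcal Q^+$ the pseudo-inverse. The processes $Z=u^\top X$ and $Y=\Pi^\perp X$ are independent. For an $r$-dimensional Wiener process $W'$,*
$$dZ_t=\big[\Delta_tZ_t+\Gamma_t\mathcal Q\,\sigma(Z_t+p_tv)\big]dt+\sqrt{2\epsilon_t}\,\mathcal Q^{1/2}dW'_t,\qquad Z_0\sim\mathcal N(0,\mathcal Q). \tag{9}$$
*Moreover $Y_t\sim\mathcal N(0,\varsigma_t^2\Pi^\perp)$, where*
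$$\varsigma_t^2=e^{2\int_0^t\Delta}\Big[1+2\int_0^te^{-2\int_0^s\Delta}\,\epsilon_s\,ds\Big].$$

### 2.3 Projected density

**Corollary 2.3 (Projected generated density).** *Conditionally on the trained parameters,*
$$E^\top X_t\overset{d}{=}G^\top\mathcal Q^+Z_t+\mathcal N\big(0,\varsigma_t^2(I_R-G^\top\mathcal Q^+G)\big), \tag{10}$$
*with independent summands. Under the convergence hypothesis of Result 2.1, this law at training time $\tau$ converges weakly, in probability, to the same expression evaluated at $\bar O_\tau$.*

## Conclusions

The training dynamics of [1] are an ordinary fluid limit once the statistics are measured at a random word of geometric length. The proof uses the covariances only through a bound on their operator norms. This is why neither the number of clusters nor commutativity plays a role.

## A Proof of Result 2.1

Constants $C$ do not depend on $d$, on the step, on $c$ or on $\mathbf a$. We write $X\lesssim Y$ for $X\le CK(c)^mY$, where $m$ depends only on $\sigma$. Finitely many such bounds occur, and $m_\sigma$ is twice the largest exponent among them.

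We use Stein's identity: for jointly Gaussian $(x,h)$, possibly degenerate, and $\varphi\in C^1$ with polynomially bounded gradient,
$$\mathbb E[(x-\mathbb Ex)\varphi(h)]=\operatorname{Cov}(x,h)\,\mathbb E\nabla\varphi(h). \tag{11}$$

### A.1 SGD update

The residual is $bx_t+us_t-x_1$, and its image under $u^\top$ is $bh_t+\mathcal Qs_t-h_1$. By the chain rule, (1) sends $U$ to $U-\delta\,\Xi$, where
$$\Xi=\mathbb E_t\big[(bx_t+us_t-x_1)s_t^\top+x_te_t^\top\big]+\tfrac\lambda2u=x_0g_0^\top+x_1g_1^\top+UJ .$$
Hence the nonzero components of $\zeta_k=(O_{k+1}-O_k)/\delta$ are exactly
$$\begin{aligned}
\zeta^S(\mathbf a)&=-U^\top T_{\mathbf a}\Xi-\Xi^\top T_{\mathbf a}U+\delta\,\Xi^\top T_{\mathbf a}\Xi,\\
\zeta^b&=-\tfrac1d\,\mathbb E_t\big[x_t^\top(bx_t-x_1)+h_t^\top s_t\big],\\
\zeta^v&=-\mathbb E_t[p_te_t]-\tfrac\lambda2v .
\end{aligned}\tag{12}$$
We write $\zeta_k(\mathbf a)$ for this triple, and $F_c(O)(\mathbf a)$ for the corresponding triple in (4). For smooth $\sigma$, identity (11) gives
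$$\mathbb E^c\,\Xi=\Sigma(c)UA+UB. \tag{13}$$

### A.2 Gaussian averages

**Lemma A.1.** *Let $\theta=(\mathcal Q,Q,M,P,b,v)$ range over the convex set where $\mathcal Q,Q\succeq0$ and $\mathcal Q,Q/K,M,P,b,v$ are bounded by a given constant. If $\sigma$ is not smooth, impose also (5), with a given $\varepsilon$. Then the coefficients (3), and their Lipschitz constants in $\theta$, are $\lesssim1$. Identity (13) holds on this set.*

*Proof.* Write $h=(h_0,h_1)$. Along a segment $z\mapsto\theta_z$, $z\in[0,1]$, Price's formula [14] reads
$$\frac{d}{dz}\mathbb E^c\varphi(h;\theta)=\mathbb E^c\Big[\theta'\!\cdot\partial_\theta\varphi+M'\!\cdot\nabla_{h_1}\varphi+\tfrac12\operatorname{tr}\big(\mathcal Q'\nabla^2_{h_0}\varphi+Q'\nabla^2_{h_1}\varphi\big)\Big]. \tag{14}$$
To see this, write $h-\mathbb Eh=\sqrt{1-z}\,\xi_0+\sqrt z\,\xi_1$, with independent Gaussians having the endpoint covariances, then differentiate and apply (11). For smooth $\sigma$, the integrands in (3) and their derivatives in (14) are polynomially bounded in $h$. Every fixed moment of $h$ is $\lesssim1$, so the lemma follows in this case.

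For non-smooth $\sigma$, first mollify it. The bound in (H1), and the polynomial bounds on $\sigma$ and $\sigma'$ that it implies, hold uniformly in the mollification. Up to averages over $t,t'$ and prefactors polynomial in $\mathcal Q,P,b$, each entry of (3) is a finite sum of terms of two kinds. In both, $y$ is one of the pairs in (5).

- $\mathbb E^c[\phi(y)\psi(h)]$, where $\phi$ has at most two factors $\sigma'(\omega_{t,i})$, and $\psi$ has at most two factors $\sigma(\omega_{t,i})$ or $h_{l,i}$.
- $\mathbb E^c[\partial_y\phi(y)]$, where $\phi$ is $\sigma(\omega_{t,i})$, $\sigma'(\omega_{t,i})\sigma(\omega_{t,j})$ or $\sigma'(\omega_{t,i})h_{l,i}$.

Rearranging (11) gives
$$\mathbb E^c[\chi(h)\nabla\phi(y)]=\operatorname{Cov}(y)^{-1}\,\mathbb E^c\Big[\phi(y)\big((y-\mathbb Ey)\chi(h)-\operatorname{Cov}(y,h)\nabla\chi(h)\big)\Big], \tag{15}$$
and $|\operatorname{Cov}(y)^{-1}|\lesssim1$ by (5). In each term, and in its derivative (14), use (15) repeatedly to remove all $y$-derivatives from $\phi$ or $\partial_v\phi$. What remains carries either one $v$-derivative, or at most two $h$-derivatives of $\psi$. It therefore contains at most one factor $\sigma''$ and no higher derivative. Each resulting term is thus
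$$\lesssim\mathbb E^c\big[(1+|h|)^m(1+|\sigma''(\omega)|)\big]$$
for a single preactivation $\omega=\omega_{t,i}$.

The absolute mean, the variance and the inverse variance of $\omega$ are $\lesssim1$, the last by (5). So $\mathbb E^c[(1+|h|)^m\mid\omega=z]\lesssim(1+|z|)^m$, and the density of $\omega$ is $\lesssim(1+|z|)^{-m-q}$. By (H1), the last display is $\lesssim1$.

Finally, remove the mollification. Each $\omega_{t,i}$ has a density, so the coefficients converge by dominated convergence, using (15) with $\chi=1$ for terms of the second kind. The bounds and (13) pass to the limit. ∎

### A.3 Expected increment

**Lemma A.2.** *Suppose that $|U|,|b|,|v|\le C$ at step $k$. Then $\mathbb E^c|\zeta_k(\mathbf a)|^2\lesssim1$. Whenever (13) holds,*
$$\big|\mathbb E^c\zeta_k(\mathbf a)-F_c(O_k)(\mathbf a)\big|\lesssim d^{-1/2}.$$

*Proof.* Condition on $c$ and put $T=T_{\mathbf a}$. The vectors $h_l$, $U^\top Tx_l$ and $U^\top T^\top x_l$ are Gaussian of fixed dimension, with mean and covariance $\lesssim1$. The quantities $s_t,e_t,g_l,J$ are polynomially bounded in $h$. All of these therefore have $L^8$ norm $\lesssim1$.

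Write $(x_0,x_1)$ as an affine function of a standard Gaussian vector. In a suitable orthonormal basis, $x_l^\top Tx_{l'}$ minus its mean is a sum of $2d$ independent centered variables with fourth moments $\lesssim1$. Since $|\mu(c)|\le C$, it follows that
$$\Big\|\tfrac1d\,x_l^\top Tx_{l'}-\mathbf 1_{l=l'}\tfrac1d\operatorname{tr}\big(T\operatorname{Cov}x_l\big)\Big\|_{L^4}\lesssim d^{-1/2}.$$
By Hölder's inequality, up to errors of $L^2$ norm $\lesssim d^{-1/2}$,
$$\delta\,\Xi^\top T\,\Xi\approx2\eta\big(\nu(\mathbf a)g_0g_0^\top+K\nu(\mathbf ac)g_1g_1^\top\big),\qquad \zeta^b\approx\mathbb E_t\big[K\nu(c)(\beta_t-b\beta_t^2)-b\alpha_t^2\big].$$
Every term of (12) thus has $L^2$ norm $\lesssim1$. Taking expectations and inserting (13) gives $F_c(O_k)(\mathbf a)$, up to the stated error. ∎

### A.4 Continuous time limit

The quantity $F_c(O)(\mathbf a)$ depends only on $b,v,P(c)$ and the values of $S,\nu$ at the five words
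$$\emptyset,\quad c,\quad\mathbf a,\quad\mathbf ac,\quad c\mathbf a .$$
Let $[O]_{\mathbf a,c}$ be the sum of the norms of these coordinates. When $c\sim\pi$ is independent of $\mathbf a$, the law of each of the five words is at most $8$ times the law of $\mathbf a$. This holds because $\pi\le2\pi_*$ and consecutive lengths have probabilities in ratio $2$. Hence
$$\mathbb E_{\mathbf a}\mathbb E_c\,[O]_{\mathbf a,c}^2\le C\|O\|^2. \tag{16}$$
This is the inequality that closes the hierarchy.

Let $n=\lfloor\tau/\delta\rfloor$, $D_k=O_k-\bar O_{k\delta}$ and $k_*=n\wedge\min\{k:\|D_k\|>1\}$. For $k<k_*$, the quantities $|U|^2=\operatorname{tr}S(\emptyset)$, $b$ and $v$ are bounded, and so are all coordinates of $O_k$. For such $k$ and for $\vartheta\in[k\delta,(k+1)\delta]$, we claim that
$$\big|\mathbb E^c\zeta_k(\mathbf a)-F_c(\bar O_\vartheta)(\mathbf a)\big|\lesssim d^{-1/2}+[O_k-\bar O_\vartheta]_{\mathbf a,c}. \tag{17}$$
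If $\sigma$ is smooth, or if $O_k$ satisfies (5) at $c$ with $\varepsilon/2$, this follows from Lemmas A.1 and A.2. Otherwise $[O_k-\bar O_\vartheta]_{\mathbf a,c}\ge\varepsilon/(CK^2)$, and (17) holds because both terms on its left are $\lesssim1$.

Average (17) over $c$ using Cauchy–Schwarz and (H2). Then square, average over $\mathbf a$, and apply (16). Since $\|\bar O_\vartheta-\bar O_{k\delta}\|\le C\delta$, we obtain
$$\big\|\mathbb E[\zeta_k\mid\mathcal F_k]-F(\bar O_\vartheta)\big\|\le C\big(d^{-1/2}+\|D_k\|\big), \tag{18}$$
where $\mathcal F_k$ is generated by the first $k$ samples.

The martingale $\mathcal M_k=\delta\sum_{j<k\wedge k_*}\big(\zeta_j-\mathbb E[\zeta_j\mid\mathcal F_j]\big)$ takes values in a Hilbert space, so its increments are orthogonal. Doob's inequality for the submartingale $\|\mathcal M_k\|$ and Lemma A.2 give
$$\mathbb E\max_{k\le n}\|\mathcal M_k\|^2\le4\,\mathbb E\|\mathcal M_n\|^2\le Cn\delta^2\le C/d .$$
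Summing the increments of $D$ and using (18), we get for $k\le k_*$
$$\|D_k\|\le\|D_0\|+\max_{j\le n}\|\mathcal M_j\|+Cd^{-1/2}+C\delta\sum_{j<k}\|D_j\| .$$
By the discrete Grönwall lemma, $\max_{k\le k_*}\|D_k\|$ is at most $e^{C\tau}$ times the sum of the first three terms. By the definition of $k_*$, we have $1\wedge\max_{k\le n}\|D_k\|\le\max_{k\le k_*}\|D_k\|$. Taking expectations proves (6).

If the initial coordinates converge in probability, then $\|O_0-\bar O_0\|\to0$ in probability, by bounded convergence on the event $|U_0|\le C$. Apply (6) conditionally on the initialization. The words $\emptyset$ and $c_*$ are atoms of the law of $\mathbf a$, the point $c_*$ is an atom of $\pi_*$, and $c_*$ was arbitrary. All the stated statistics therefore converge. Finally, (7) solves the linear equation for $b$ in (4). ∎

### A.5 Comparison with the original equations

This subsection identifies the limit with that of [1] and discusses its lifetime. It is not used in the proof of (6).

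**Update functions–** The densities $q(\varrho)$ and $g(\varrho)$ of [1] are the two upper blocks of $\mathsf S(\varrho)$, and $m^c(\varrho)$ is the top part of $\mathsf S(\varrho)P(c)$. Expanding $A$ and $B$ by (15) with $\chi=1$ produces the linear terms of [1]. Expanding $N_0$ and $N_1$ produces its quadratic terms. In making the comparison we correct three slips in the displayed equations of [1]:

- The algorithm (1) gives the weight decay $\lambda/2$, where $\lambda$ is printed.
- The drift of $v$ carries a factor $p_t$.
- The term coming from $\mathcal D^{10}$ has prefactor $b\alpha_t\beta_t^2$, where $b\alpha_t^2\beta_t$ is printed.

**Denominators–** The formulas of [1] divide by $\mathcal Q_{ii}Q(c)_{ii}$ and by the $2\times2$ principal minors of $\Omega^{t,c}=\alpha_t^2\mathcal Q+\beta_t^2Q(c)$, for $t\in\mathcal G$. Suppose these are uniformly bounded below along a solution of (8). The first pair in (5) is then nondegenerate as required, and the $2\times2$ principal blocks of $\Omega^{t,c}$ are $\succeq I_2/(CK)$.

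Using $\Omega^{t,c}\preceq CK(c)\mathcal Q$ at one fixed $c$, the blocks of $\mathcal Q$ are $\succeq I_2/C$. This gives (5) if $\alpha$ has no zero in $\mathcal G$. If it has one, evaluating $\Omega^{t,c}$ there shows that the blocks of $Q(c)$ are $\succeq I_2/(CK)$ as well, and (5) follows from $\alpha^2+\beta^2>0$.

**Lifetime–** Let $\bar O_0$ be a limit of initial states. Extend $F$ by replacing $\mathcal Q$ and $Q(c)$ in (3) with the nearest positive semidefinite matrices, which is a $1$-Lipschitz operation. For smooth $\sigma$, Lemma A.1 makes $F$ Lipschitz on bounded sets in the supremum norm. Picard's theorem then gives a unique solution, which continues until it blows up. The proof above applies to it unchanged. Its blocks $\mathcal Q,Q(c)$ are therefore limits of positive semidefinite matrices, and the replacement is never active. For non-smooth $\sigma$ and bounded $K$, condition (5) is open, and the same holds as long as it is satisfied.

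The restriction to the lifetime of the solution cannot be removed. Take $r=1$, $\sigma(z)=z$ and $\mu=\Sigma=p=b_0=\lambda=0$. With $a=\mathbb E_t\alpha_t^2$, equation (4) becomes $\dot{\mathcal Q}=-4a\mathcal Q^2+2\eta a^2\mathcal Q^3$. This blows up in finite time when $\eta a\mathcal Q_0>2$.

## B Proof of Result 2.2

The argument is that of [1], included for completeness. Multiplying (2) by $u^\top$ gives (9), driven by $(u^\top X_0,u^\top W)$. Its drift is locally Lipschitz, so $Z$ is a function of these inputs.

Multiplying (2) by $\Pi^\perp$ gives $dY_t=\Delta_tY_t\,dt+\sqrt{2\epsilon_t}\,\Pi^\perp dW_t$, whence
$$Y_t=e^{\int_0^t\Delta}\,\Pi^\perp\Big[X_0+\int_0^te^{-\int_0^s\Delta}\sqrt{2\epsilon_s}\,dW_s\Big].$$
Itô's isometry gives the law of $Y_t$. The two sets of Gaussian inputs are independent because $\Pi^\perp u=0$. ∎

## C Proof of Corollary 2.3

Apply $E^\top$ to $X_t=u\mathcal Q^+Z_t+Y_t$ and use $E^\top\Pi^\perp E=I_R-G^\top\mathcal Q^+G$. This gives (10).

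The pseudo-inverse is discontinuous, so we pass to the limit in another representation. Put $S=S(\emptyset)$. Multiplying (2) by $U^\top$ shows that $\tilde Z=(Z,E^\top X)$ has the law of the solution of
$$\tilde Z_t=S^{1/2}\Big(\xi+\int_0^t\sqrt{2\epsilon_s}\,d\tilde W_s\Big)+\int_0^t\big[\Delta_s\tilde Z_s+\Gamma_s\,S\,\sigma(Z_s+p_sv)\big]ds .$$
Here $\xi$ and $\tilde W$ are a standard Gaussian vector and an independent Wiener process in $\mathbb R^{r+R}$.

For fixed $(\xi,\tilde W)$, this is an integral equation with locally Lipschitz integrand. By Grönwall's lemma and the continuity of the matrix square root, its solution is continuous in $(S,b,v)$. These parameters converge by Result 2.1, so the conditional law of $\tilde Z_t$ converges as well.

The limit $\bar S_\tau(\emptyset)$ is positive semidefinite with lower block $I_R$. It is therefore the Gram matrix of some pair $[u,E]$, and (10) applied to that pair identifies the limiting law. ∎
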